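# THE BEST-CASE CONVERGENCE RATE OF THE NESTED PARTITIONS METHOD UNDER NOISY UNIFORM SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the Nested Partitions (NP) method can converge on the noisy problems that suit it best. The method searches $n$ solutions, splits each region into $M$ equal parts, draws $N$ uniform samples per region, and backtracks one level at a time. For fixed $M$ and $N$ there is an exponent $\alpha\in(0,1)$ such that, on every problem satisfying a noise condition, the inverse conductance, the relaxation time, and the expected time to reach the optimum are all at least $n^{\alpha-o(1)}$. The condition holds for bounded objectives with standard normal noise, and such problems come arbitrarily close to the exponent $\alpha$ for all three quantities. For $M=2$ and $N=1$, the exponent is the binary logarithm of the golden ratio. For $N=1$, it follows that the stopping criterion of Ólafsson and Shi, run with a valid conductance bound, needs more than $n$ iterations on every large problem of this kind.

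## 1 INTRODUCTION

A simulation-based search over a large finite set is useful only if it can be stopped within a reasonable time. Structure in the objective function is expected to make this possible, so it is natural to ask how much a given method can gain from the most favorable structure. We answer this question for the *nested partitions* (NP) method (Shi and Ólafsson, 2000a; 2000b).

The NP method moves as a Markov chain on a tree of regions. Ólafsson and Shi (1998) bound the conductance of this chain in terms of the probability of backtracking from the optimum, and turn the bound into a stopping criterion. When that probability is near $1/2$, their bound suggests convergence in time polylogarithmic in the number $n$ of solutions. Later work includes further stopping rules (Shi and Ólafsson, 2000c), a *two-stage* method that controls the probability of a correct move (Ólafsson, 2004), and corrections to the bounds on the expected number of iterations (Wu, 2021).

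These analyses express convergence through transition or hitting probabilities. Those probabilities cannot be chosen freely, because they all arise from the same $n$ output distributions. To our knowledge, no earlier lower bound that holds for all objective functions exceeds the depth of the tree, which is logarithmic in $n$. An analogous question has been studied for evolutionary algorithms (Doerr, Johannsen, and Winzen, 2012).

We obtain a polynomial lower bound with the exact exponent. We assume balanced partitions, uniform sampling with a fixed sample size, backtracking by one level, and noise that does not vanish too quickly with $n$. For binary partitions with one sample per region, the inverse conductance, the relaxation time, and the expected time to reach the optimum are then always at least $n^{\alpha-o(1)}$, where

$$\alpha=\log_2\frac{1+\sqrt5}{2}=0.694\ldots$$

No larger exponent is valid for any of the three.

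The idea is as follows. If the objective is flat, $M$ subregions compete against one surrounding region, and the chain drifts deep into whichever branch it enters. A favorable objective should make the wrong branches lose to their surroundings. However, all small regions face nearly the same opponent, namely their own average. As with nontransitive dice, they can all be made to do somewhat worse against this opponent at once. We determine by how much, and find that it never suffices to cancel the drift.

Section 2 fixes the model, and Section 3 defines and evaluates the exponent. Section 4 proves the lower bound, and Section 5 constructs matching problems. Section 6 gives the consequences for stopping. Section 7 shows that, for the time to reach the optimum, the noise condition has the right order. Section 8 concludes.

## 2 THE NP METHOD

Fix $M\ge2$ and $N\ge1$, and let $m=MN$. The feasible region $\Theta$ has $n=M^d$ points. It is split recursively into $M$ equal subregions, down to singletons at depth $d$. For a region $\sigma\ne\Theta$, let $s(\sigma)$ be its superregion. The *branch* $\mathcal B(\sigma)$ is the set of regions contained in $\sigma$.

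A *problem* assigns to each $\theta\in\Theta$ an atomless law $F_\theta$ for its sample performance. The mean $J(\theta)$ is assumed to have a unique minimizer, which forms the singleton $\sigma_{opt}$. For $S\subseteq\Theta$, let $F_S$ be the average of $F_\theta$ over $S$.

The method starts at $\Theta$. At $\sigma$, it draws $N$ points uniformly with replacement from each subregion and from the surrounding region $\Theta\setminus\sigma$, and simulates each draw independently. The region that yields the smallest observation wins. The chain moves to a winning subregion, or to $s(\sigma)$ if the surrounding region wins. The root has no surrounding region, and a singleton is its own only subregion. We write $P$ for the transition matrix.

We measure noise with the Kullback–Leibler divergence $D$. The facts we use about it can be found in Cover and Thomas (2006).

**Definition 1** *Let*

$$\kappa=\max_{\theta,\theta'}D(F_\theta\|F_{\theta'}),\qquad \iota=\frac1n\sum_\theta D(F_\theta\|F_\Theta),\qquad \Lambda=(1+\kappa)(1+\iota).$$

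*A sequence of problems with $d\to\infty$ is* noisy *if $\Lambda=o(d)$.*

Here $\iota$ is the mutual information between a uniformly chosen point and one observation of it. If $F_\theta$ is normal with variance one and $J$ has range at most $R$, then $\kappa\le R^2/2$ and $\iota\le\frac12\log(1+R^2/4)$. Such problems are noisy when $R$ is bounded, and more generally when $R^2=o(d/\log d)$.

**Lemma 1** *At every state, each competing region wins with probability at least*

$$p=\exp\{-(M+1)((M+1)N\kappa+\log2)\}.$$

*Proof:* Suppose that a region wins with probability $x$. If all observations came from $F_\Theta$, it would win with probability $x_0\ge1/(M+1)$. By convexity, any two mixtures of the $F_\theta$ have divergence at most $\kappa$. There are at most $(M+1)N$ observations, so the data processing inequality gives $x_0\log(1/x)-\log2\le(M+1)N\kappa$. □

Assume from now on that $\kappa<\infty$. The chain is then irreducible, and it is reversible because it moves on a tree. Let $\pi$ be its stationary distribution, and let

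$$c(\eta)=\pi(\eta)P(\eta,s(\eta))=\pi(s(\eta))P(s(\eta),\eta)$$

be the flow on the edge above $\eta$. If $\sigma=s(\eta)\ne\Theta$, then

$$\frac{c(\eta)}{c(\sigma)}=\frac{P(\sigma,\eta)}{P(\sigma,s(\sigma))}.\tag{1}$$

The *conductance* $\Phi$ is the minimum, over nonempty sets of stationary mass at most $1/2$, of the flow out of the set divided by its mass. The *relaxation time* is $t_{rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$. The standard inequality $1-\lambda_2\le2\Phi$ (Sinclair, 1993) reads

$$1/\Phi\le2t_{rel}.\tag{2}$$

Finally, $\tau_{opt}$ denotes the time of the first visit to $\sigma_{opt}$.

## 3 THE EXPONENT

Define the *rank* of an observation $L$ as $1-F_\Theta((-\infty,L])$, so that large ranks are good. Let $\nu_\sigma$ be the law of the rank of an observation from $\sigma$. Then $\nu_\Theta$ is the uniform law $U$ on $[0,1]$.

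For a law $\nu$ on $[0,1]$ and independent $Z_1,\ldots,Z_m$ with that law, let

$$A(\nu)=E\big[(\max_iZ_i)^N\big]=1-\int_0^1\nu([0,z])^m\,Nz^{N-1}\,dz.\tag{3}$$

This is the probability of moving down when every subregion has rank law $\nu$ and the surrounding region has rank law $U$. The function $A$ is concave and weakly continuous, and $A(U)=M/(M+1)$.

**Definition 2** *Let $\gamma$ be the infimum of $\max_iA(\nu_i)$ over all representations of $U$ as a finite mixture $\sum_iw_i\nu_i$ with positive weights. Let*

$$\rho=\frac{\gamma}{1-\gamma},\qquad\alpha=\log_M\rho.$$

Thus $\rho^d=n^\alpha$. The next two lemmas relate $\gamma$ to linear functions of $\nu$.

**Lemma 2** *Let $g>0$ and $\mathcal K_g=\{\nu:A(\nu)\le g\}$. If $U$ is a weak limit of finite mixtures from $\mathcal K_g$, then $\gamma\le g$. If $g<\gamma$, there is a continuous $\varphi$ with $\int\varphi\,dU=1$ and $\int\varphi\,d\nu\le0$ for all $\nu\in\mathcal K_g$.*

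*Proof:* Weak convergence to $U$ implies uniform convergence of distribution functions. So for each $\varepsilon>0$, some finite mixture from $\mathcal K_g$ has a distribution function $G$ with $\sup_z|G(z)-z|\le\varepsilon$. Send $z$ to a uniform point of $[G(z-),G(z)]$. This turns the mixture into $U$ and moves each point by at most $\varepsilon$. The images of the components therefore have $A\le g+N\varepsilon$, which proves the first claim.

If $g<\gamma$, it follows that $U$ lies outside the closed convex hull of $\mathcal K_g$. The Hahn–Banach theorem gives a strictly separating continuous function, which we shift and rescale. □

Splitting a prior into components with at most two support points is a known device in Bayesian persuasion (Kolotilin, Corrao, and Wolitzky, 2023). We use it in the following form.

**Lemma 3** *Let $\varphi$ be bounded and nondecreasing, with $\int\varphi\,dU\ge0$. Suppose that $A(\nu)\ge g$ whenever $\nu$ has at most two support points and $\int\varphi\,d\nu\ge0$. Then $\gamma\ge g$.*

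*Proof:* Every representation of $U$ has a component $\nu$ with $\int\varphi\,d\nu\ge0$. Rounding $\nu$ upward to a finite grid preserves this inequality. The laws on the grid that satisfy it form a polytope whose vertices have at most two support points. By concavity, $A\ge g$ on the polytope. Refining the grid gives $A(\nu)\ge g$. □

We can now evaluate $\gamma$ for $N=1$ and bound it in general.

**Theorem 1** *(a) If $N=1$, then $\gamma$ is the root in $(0,1)$ of $\gamma^M+\gamma=1$, and $\alpha>1/2$. In particular, $\rho=(1+\sqrt5)/2$ when $M=2$.*

*(b) For all $M\ge2$ and $N\ge1$,*

$$\max\Big\{0.51,\ 1-\frac{1+\log M}{M}\Big\}\le\gamma<\frac M{M+1}.$$

*Hence $\alpha<1$, and $\alpha$ is bounded below by a positive absolute constant.*

*Proof:* (a) Let $g^M+g=1$. If $\nu$ has mass $y$ at $g-gt$ and mass $1-y$ at $g+(1-g)u$, where $t,u\in[0,1]$, then

$$A(\nu)-g=(1-y^M)(1-g)u-y^Mgt.\tag{4}$$

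This vanishes for $y=g$ and $u=t$. The average of these laws over $t\in[0,1]$ is $U$, so Lemma 2 gives $\gamma\le g$.

For the converse, let $\beta=(1+g+\cdots+g^{M-1})/M$ and define

$$\varphi(g-gt)=-\frac{t^\beta}{g},\qquad\varphi(g+(1-g)u)=\frac{u^\beta}{1-g}.$$

Then $\int\varphi\,dU=0$. Let $\nu$ have at most two support points and satisfy $\int\varphi\,d\nu\ge0$. If it is supported on $[g,1]$, then $A(\nu)\ge g$. Otherwise it has the form above, with $t,u>0$ and $0<y<1$. Writing $\ell(y)=\log(y/(1-y))$, the condition $\int\varphi\,d\nu\ge0$ becomes

$$\log(u/t)\ge(\ell(y)-\ell(g))/\beta.$$

The derivative of $\ell(y^M)$ with respect to $\ell(y)$ is $M/(1+y+\cdots+y^{M-1})$. It is decreasing, and it equals $1/\beta$ at $y=g$. Therefore

$$\log(u/t)\ge\ell(y^M)-\ell(g^M)=\ell(y^M)+\ell(g).$$

This says that (4) is nonnegative, so Lemma 3 gives $\gamma\ge g$.

For $x=\sqrt M/(1+\sqrt M)$, Bernoulli's inequality gives $x^{-M}>1+\sqrt M$, that is, $x^M+x<1$. Thus $\gamma>x$ and $\rho>\sqrt M$.

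(b) Choose a continuous $h\ne0$ satisfying two linear conditions: $\int h\,dU=0$, and $A((1+\varepsilon h)U)$ has zero derivative at $\varepsilon=0$. By (3), this function of $\varepsilon$ is strictly concave near zero. For small $\varepsilon>0$, the two laws $(1\pm\varepsilon h)U$ therefore show that $\gamma<A(U)$.

For any $z\in(0,1)$, every representation of $U$ has a component with $\nu([0,z])\le z$, and hence with $A(\nu)\ge z^N(1-z^m)$. Taking $z^N=1-(\log M)/M$ gives $\gamma\ge1-(1+\log M)/M$.

Now let $g=0.51$ and $z_0=g^{1/N}$. For $z\ge z_0$, let $y(z)=(1-gz^{-N})^{1/m}$. Set $\varphi=-1$ on $[0,z_0)$ and $\varphi=y/(1-y)$ on $[z_0,1]$. Let $\nu$ have at most two support points and satisfy $\int\varphi\,d\nu\ge0$. Either it is supported on $[z_0,1]$, or it has an atom $z\ge z_0$ of mass at least $1-y(z)$. In both cases $A(\nu)\ge g$.

It remains to check that $\int\varphi\,dU\ge0$, or equivalently that $\int_{z_0}^1dz/(1-y)\ge1$. Substitute $w=z^N$ and use

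$$\frac1{1-e^{-x}}\ge\frac1x+\frac12\quad(x>0),\qquad\log\frac w{w-g}\le\frac g{\sqrt{w(w-g)}}.$$

This gives

$$\int_{z_0}^1\frac{dz}{1-y}\ge\frac Mg\int_g^1w^{1/N}\sqrt{1-g/w}\;dw+\frac{1-z_0}2.\tag{5}$$

Both factors in the integrand are increasing. The concave factor $w^{1/N}$ has average at least $(1+z_0)/2$ on $[g,1]$. Moreover,

$$\frac Mg\int_g^1\sqrt{1-g/w}\;dw=M\Big(\frac{70}{51}-\frac12\log\frac{17}3\Big)>0.505M>1.$$

By Chebyshev's integral inequality, the right side of (5) is at least $(1+z_0)/2+(1-z_0)/2=1$. Lemma 3 completes the proof. □

The optimal mixture in (a) pairs the best outcomes with the worst, the pattern that Friedman and Holden (2008) found in gerrymandering. Its value for $M=2$ also occurs in the paradox of three nontransitive random variables (Trybuła, 1961).

## 4 A LOWER BOUND FOR EVERY PROBLEM

We show that every problem has two disjoint branches that are hard to leave. Along a random path down the tree, the laws $\nu_\sigma$ form a martingale. Lemma 2 keeps a positive fraction of the paths among laws with a strong downward drift. The information $\iota$ limits how often the subregions along a path can differ appreciably.

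**Lemma 4** *Let $1<r<\rho$. There are $\delta>0$, $k_0\ge1$ and $H$, depending only on $M,N,r$, with the following property. Every problem with $d>k_0$ has two distinct regions $v$ at depth $k_0$, each containing a set $G$ of at least $\delta|v|$ points, such that*

$$c(\eta)\ge p^{H\iota}(r/M)^j\,c(v)\tag{6}$$

*whenever $\eta\in\mathcal B(v)$ meets $G$ and lies $j$ levels below $v$.*

*Proof:* Choose $g<\gamma$ with $g/(1-g)>r$. Take $\varphi$ from Lemma 2, and let $\delta=1/(4\max\varphi)$. Choose $\varepsilon>0$ so that

$$\frac{g/M-(m+N)\varepsilon}{1-g+(m+N)\varepsilon}\ge\frac rM,\tag{7}$$

and choose $k_0$ with $M^{-k_0}\le\min\{\varepsilon,\delta\}$.

Let $\Theta=\sigma_0\supset\cdots\supset\sigma_d$ be the path to a uniformly chosen point. Then $X_k=\int\varphi\,d\nu_{\sigma_k}$ is a martingale with $X_0=1$ and $X_k\le\max\varphi$. Stopping it when it first becomes nonpositive shows that it stays positive throughout with probability at least $4\delta$. On that event, $A(\nu_{\sigma_k})>g$ for all $k$.

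Call $\sigma$ *uneven* if some subregion $\eta$ has $\|F_\eta-F_\sigma\|_{var}>\varepsilon$, where the norm is total variation distance. The chain rule and Pinsker's inequality give

$$\iota=\sum_{k<d}E\,D(F_{\sigma_{k+1}}\|F_{\sigma_k})\ge\frac{2\varepsilon^2}M\,E\,\#\{k<d:\sigma_k\text{ is uneven}\}.$$

Let $H=M/(2\varepsilon^2\delta)$. By Markov's inequality, the path has more than $H\iota$ uneven regions with probability at most $\delta$.

Call a point *good* if its path has $A(\nu_{\sigma_k})>g$ throughout and has at most $H\iota$ uneven regions. At least a fraction $3\delta$ of all points are good. Hence two regions at depth $k_0$ each have a good fraction of at least $\delta$, since otherwise the overall fraction would be at most $\delta+M^{-k_0}\le2\delta$. In each of them, let $G$ be the set of good points.

Consider a nonsingleton $\sigma$ of depth at least $k_0$ that contains a good point and is not uneven. We have $\|F_{\Theta\setminus\sigma}-F_\Theta\|_{var}\le|\sigma|/n\le\varepsilon$. Replace the law of each subregion by $F_\sigma$, and the surrounding law by $F_\Theta$. This changes each transition probability by at most $(m+N)\varepsilon$. After the replacement, each subregion wins with probability $A(\nu_\sigma)/M$, and the surrounding region wins with probability $1-A(\nu_\sigma)$. By (7), the ratio (1) is at least $r/M$.

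At an uneven region, Lemma 1 shows that the ratio is at least $p\ge pr/M$. Multiplying along the path gives (6). □

The first main result follows. Its second part uses the method of flows for random walks on trees (Lyons, 1990).

**Theorem 2** *Let $1<r<\rho$. There is $K=K(M,N,r)$ such that every problem with $d\ge K$ and $\kappa<\infty$ satisfies*

$$\Phi\le e^{K\Lambda}r^{-d},\tag{8}$$

$$\Pr(\tau_{opt}>t)\ge e^{-K\Lambda}-t\,r^{-d}\quad\text{for all }t\ge0.\tag{9}$$

*Along every noisy sequence, each of $1/\Phi$, $t_{rel}$ and $E\tau_{opt}$ is therefore at least $n^{\alpha-o(1)}$.*

*Proof:* Of the two disjoint branches in Lemma 4, choose one with mass at most $1/2$. Since $\pi(\eta)\ge c(\eta)$, summing (6) over the singletons in $G$ gives

$$\frac1\Phi\ge\frac{\pi(\mathcal B(v))}{c(v)}\ge\delta p^{H\iota}r^{d-k_0}.$$

This proves (8), because $\log(1/p)=O(1+\kappa)$.

For (9), choose instead a region $v$ from Lemma 4 that does not contain the optimum. Let $T$ be the hitting time of $s(v)$, let $a=r^{-d}$, and let $u(\eta)=E_\eta(1+a)^{-T}$. Then $u(s(v))=1$, and $Pu-u=au$ on $\mathcal B(v)$. Multiply the last equation by $\pi u$ and sum over $\mathcal B(v)$. Reversibility gives

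$$c(v)(1-u(v))=\sum_{\eta\in\mathcal B(v)}c(\eta)\big(u(s(\eta))-u(\eta)\big)^2+a\sum_{\eta\in\mathcal B(v)}\pi(\eta)u(\eta)^2.\tag{10}$$

Let $f(\eta)=|G\cap\eta|/|G|$. Telescoping from $s(v)$ to each point of $G$ and averaging gives

$$1=\sum_{\eta\in\mathcal B(v)}f(\eta)\big(u(s(\eta))-u(\eta)\big)+\sum_{\theta\in G}f(\theta)u(\theta).\tag{11}$$

On the $j$th level below $v$, the values of $f$ sum to one, and each is at most $M^{-j}/\delta$. By (6), the sum of $f^2/c$ over that level is at most $r^{-j}/(\delta p^{H\iota}c(v))$. Apply the Cauchy–Schwarz inequality to (11), using (10) and $\pi\ge c$. We obtain

$$1\le c(v)(1-u(v))\Big(\sum_\eta\frac{f(\eta)^2}{c(\eta)}+\sum_{\theta\in G}\frac{f(\theta)^2}{a\pi(\theta)}\Big)\le\frac{1-u(v)}{\delta p^{H\iota}}\Big(\frac r{r-1}+r^{k_0}\Big).$$

Since $1-(1+a)^{-T}\le\min\{1,aT\}$, we also have $1-u(v)\le\Pr_v(T>t)+at$. The chain goes directly from $\Theta$ to $v$ with probability at least $p^{k_0}$, and it cannot then reach the optimum before returning to $s(v)$. Hence

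$$\Pr(\tau_{opt}>t)\ge\frac{\delta\,p^{H\iota+k_0}}{r/(r-1)+r^{k_0}}-at,$$

which proves (9).

Taking $t=\frac12e^{-K\Lambda}r^d$ gives $E\tau_{opt}\ge\frac14e^{-2K\Lambda}r^d$. The last claim follows from this, (8) and (2), because $\Lambda=o(d)$ and $r<\rho$ is arbitrary. □

## 5 PROBLEMS THAT MATCH THE BOUND

We now fill every wrong branch with a nearly optimal mixture from Definition 2. Seen from the path to the optimum, all wrong branches then have the same law, so they create no adverse drift along that path. Inside a wrong branch the components separate, and the downward drift is nearly as weak as possible.

**Theorem 3** *For every $r>\rho$ there is $R=R(M,N,r)$ such that the following holds for all large $d$. Some objective with range at most $R$, observed with standard normal noise, satisfies*

$$\max\{1/\Phi,\ t_{rel},\ E\tau_{opt}\}\le r^d.$$

*Moreover, its optimum is the unique singleton of largest stationary probability.*

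*Proof:* Choose $g\in(\gamma,M/(M+1))$ with $r_1=g/(1-g)<r$. Then $1<r_1<M$. Choose $\varepsilon>0$ and a representation $U=\sum_iw_i\nu_i$ with all $A(\nu_i)<g-2\varepsilon$.

*Normal mixtures.* Approximate each $\nu_i$ by the uniform law on a list of $M^j$ points, and approximate the weights by multiples of $M^{-j}$. Replace each listed point $z$ by the normal law with mean $R_0(1-z)$ and variance one. Repeating components according to their weights gives laws $Q_1,\ldots,Q_{M^j}$. Each is an equal mixture of $M^j$ normal laws with means in $[0,R_0]$. Let $Q$ be their average.

Under the map $L\mapsto1-L/R_0$, the components converge weakly to the $\nu_i$ as $j,R_0\to\infty$, and $Q$ converges to $U$. Ties with a draw from $U$ have probability zero. We can therefore fix $j$ and $R_0$, with $2NM^{-j}\le\varepsilon$, so that for every $i$

$$\Pr(\text{the best of }m\text{ draws from }Q_i\text{ beats the best of }N\text{ draws from }Q)\le g-\varepsilon.\tag{12}$$

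*The objective.* A region of height at least $2j$ is made into a *block* as follows. Write the address of each of its points, relative to the region, in base $M$. The first $j$ digits select $Q_i$, and the last $j$ digits select the value of $J$ from the list of means of $Q_i$. Every block has law $Q$.

Fix a path $\Theta=\sigma_0\supset\cdots\supset\sigma_d$. For $1\le k\le d-2j$, make every sibling of $\sigma_k$ a block. Make $\sigma_{d-2j}$ a block as well. Finally, reset the objective at $\sigma_d$ to $-R_1<0$, so that $\sigma_{opt}=\sigma_d$.

Let $q$ be $2^{-N}$ times the value of $p$ for $\kappa=R_0^2/2$. At any state other than $\sigma_{d-1}$ and $\sigma_d$, the optimum lies in a sampled region with at least two points. It is therefore not drawn with probability at least $2^{-N}$. Conditionally on this, the proof of Lemma 1 applies, so every competing region wins with probability at least $q$. Also, $P(\sigma_{d-1},\sigma_d)\ge1/(M+1)\ge q$ by stochastic ordering. Let $C=q^{-1}(M/q)^{2j}$. This constant depends on neither $d$ nor $R_1$.

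*Off the path.* Suppose that $\sigma$ lies in a sibling block, at least $j$ levels below its top and more than $j$ levels above the singletons. All subregions of $\sigma$ have the same law $Q_i$. The surrounding law is within $|\sigma|/n+1/n\le2M^{-j}$ of $Q$ in total variation. By (12), the chain moves down with probability at most $g$, so the ratio (1) is at most $r_1/M$.

Any descent from a region off the path has at most $2j$ steps not covered by this case, and at those steps the ratio is at most $1/q$. Thus, if $\eta$ is off the path and $\xi$ lies $l$ levels below it,

$$\pi(\xi)\le c(\xi)/q\le C(r_1/M)^l\,c(\eta).\tag{13}$$

In particular, $\pi(\mathcal B(\eta))\le Cd\,r_1^d\,c(\eta)$.

*On the path.* At $\sigma_k$ with $1\le k<d-2j$, every competing region has law $Q$ except $\sigma_{k+1}$, whose law is stochastically smaller. Hence $c(\sigma_{k+1})\ge c(\sigma_k)$ by (1). For the remaining $2j$ steps, $c(\sigma_{k+1})\ge q\,c(\sigma_k)$. Consequently, if $1\le i\le k\le d$ and $\eta$ is a sibling of $\sigma_i$, then

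$$c(\eta)\le\pi(\sigma_{i-1})\le c(\sigma_i)/q\le C\,c(\sigma_k).\tag{14}$$

*The three quantities.* For a chain on a tree, the expected time to cross an edge from one endpoint equals the stationary mass on that side divided by the flow on the edge (Aldous and Fill, 2002, Chapter 5). By (13), going from a region off the path to its superregion takes expected time $O(d\,r_1^d)$. By (13) and (14), the complement of $\mathcal B(\sigma_k)$ has mass $O(d^2r_1^d)\,c(\sigma_k)$. So going from $\sigma_{k-1}$ to $\sigma_k$ takes expected time $O(d^2r_1^d)$. Therefore

$$\max_\eta E_\eta\tau_{opt}=O(d^3r_1^d).$$

Let $P'$ be $P$ with the state $\sigma_{opt}$ deleted, and let $\lambda'$ be its largest eigenvalue. Interlacing gives $\lambda_2\le\lambda'$. The nonnegative matrix $(I-P')^{-1}$ has eigenvalue $1/(1-\lambda')$ and row sums $E_\eta\tau_{opt}$. Hence $t_{rel}\le\max_\eta E_\eta\tau_{opt}$. With (2) and $r_1<r$, this proves the three bounds.

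*The most probable singleton.* By (13) and (14), every singleton $\xi\ne\sigma_d$ satisfies

$$\pi(\xi)\le C^2c(\sigma_d)=C^2P(\sigma_d,\sigma_{d-1})\,\pi(\sigma_d).$$

The probability $P(\sigma_d,\sigma_{d-1})$ is at most $N$ times the probability that a centered normal variable of variance two exceeds $R_1$. A sufficiently large constant $R_1$ makes it less than $C^{-2}$. We take $R=R_0+R_1$. □

Theorems 2 and 3 together show that $\alpha$ is the exact best-case exponent of all three quantities over noisy sequences.

## 6 STOPPING CRITERIA

Let $p_*=P(\sigma_{opt},s(\sigma_{opt}))$ and $C_*=(1-p_*)/p_*$. Theorem 1 of Ólafsson and Shi (1998) states that

$$\Phi\ge\frac{p_*}{1+C_*+\cdots+C_*^{d-1}}.\tag{15}$$

Its proof assumes that no state backtracks less readily than the optimum. By Theorem 2, inequality (15) can hold along a noisy sequence only if $\limsup p_*\le1-\gamma\le0.49$. Its polylogarithmic regime is thus never realized by noisy problems. The assumption is also a real restriction, since normal problems whose range tends to zero have $p_*\to1/2$ and so violate (15).

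To state their criterion, let $x_k\in(0,1)$ be the fraction of the first $k$ iterations spent at $\Theta$. Let $\Psi(k)$ be half the difference between the two largest visit frequencies of singletons. The criterion stops when

$$\sqrt{\frac{1-x_k}{4x_k}}\;\hat\lambda^k\le\Psi(k),\tag{16}$$

where $\hat\lambda=1-\hat\Phi^2/2$ and $\hat\Phi$ estimates the right side of (15). The next result limits what can be gained by improving $\hat\Phi$, by improving $\hat\lambda$, or by replacing the rule.

**Theorem 4** *(a) Along a noisy sequence, if $0\le\hat\Phi\le\Phi$, then (16) can hold only for $k\ge n^{2\alpha-o(1)}$. When $N=1$, this exceeds $n$ for all large $n$. If $\hat\lambda$ is instead any nonnegative upper bound on $\lambda_2$, then (16) can hold only for $k\ge n^{\alpha-o(1)}$.*

*(b) In the setting of Theorem 2, suppose that a stopping rule returns a singleton visited by the chain and errs with probability at most $\frac14e^{-K\Lambda}$. Then its expected number of iterations is at least $\frac18e^{-2K\Lambda}r^d$, even if the rule is designed for that one problem.*

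*Proof:* (a) Since $\Psi(k)\le(1-x_k)/2$, inequality (16) implies $\hat\lambda^k\le\sqrt{x_k(1-x_k)}\le1/2$. Bernoulli's inequality then gives $k\ge1/(2(1-\hat\lambda))$. This is at least $\Phi^{-2}$ in the first case and at least $t_{rel}/2$ in the second. Apply Theorems 2 and 1(a).

(b) Let $t=\frac12e^{-K\Lambda}r^d$. By (9), $\tau_{opt}>t$ with probability at least $\frac12e^{-K\Lambda}$. On this event, stopping by time $t$ is an error. The rule therefore runs beyond $t$ with probability at least $\frac14e^{-K\Lambda}$. □

## 7 AN EXAMPLE WITH LESS NOISE

For the time to reach the optimum, the condition $\Lambda=o(d)$ cannot be weakened to $\Lambda=O(d)$.

**Proposition 1** *For $M=2$ and $N=1$, there are problems with $\Lambda=O(d)$ and $E\tau_{opt}\le7d$ for all large $d$.*

*Proof:* Fix a path $\Theta=\sigma_0\supset\cdots\supset\sigma_d$. The *type* of a point is the largest $k$ for which it belongs to $\sigma_k$. An observation is $V-Y$, where $V$ is uniform on $(0,1)$ and $Y$ is an independent integer score. Type $k\ge1$ scores $k$. Type $0$ scores $d+1$ with probability $0.1$, and scores $0$ otherwise. Finally, with probability $b=25^{-d}$, the score is replaced by a uniform element of $\{0,\ldots,d+1\}$.

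The unique optimum is $\sigma_d$. Likelihood ratios are at most $(d+2)/b$, so $\kappa=O(d)$. The information $\iota$ is at most the entropy of the type, which is below $2\log2$. Hence $\Lambda=O(d)$. The random replacement changes each transition probability by at most $3b$.

In the half of type $0$, and without replacement, all inside scores vanish with probability at least $0.81$. The surrounding score is positive with probability at least $1/2$, so the chain backtracks with probability at least $0.81(\frac12+\frac16)=0.54$. With replacement and large $d$, this is at least $0.53$. The depth thus decreases by at least $0.06$ per step on average, and an excursion into this half has expected length less than $17$.

In the other half, the surrounding region scores $d+1$ often enough that the chain backtracks with probability at least $0.05-3b\ge0.04$. Let $T_l$ be the largest expected time to leave a branch of height $l$ there, starting from its top. Then $T_0\le25$ and $T_l\le25+24T_{l-1}$, so $T_l\le25^{l+1}\le25^d$.

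From $\sigma_k$, the chain moves to $\sigma_{k+1}$ with probability at least $0.8$. For $k\ge1$, it enters the other subregion with probability at most $3b$. The expected passage time $t_k$ from $\sigma_k$ to $\sigma_{k+1}$ therefore satisfies

$$0.8\,t_0\le1+0.2\cdot17,\qquad0.8\,t_k\le1+0.2\,t_{k-1}+3.$$

By induction, $t_k\le7$ for all $k<d$. □

## 8 SUMMARY

For the NP method with balanced partitions, a fixed number of uniform samples, and backtracking by one level, every noisy problem has a polynomial bottleneck. One exponent gives the best case for the inverse conductance, the relaxation time, and the expected time to reach the optimum. It is the value of a mixture problem on $[0,1]$, which we solved for $N=1$ and bounded away from zero for all $N$. No sharper conductance or eigenvalue bound can therefore make the criterion (16) stop in polylogarithmic time on noisy problems.

We have not determined the best possible conductance without the noise condition. The results also do not cover biased sampling, growing sample sizes, or other backtracking rules.
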